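# The Cost of Flattening a Deep Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli, Osokin and Jegelka represent a truncated cooperative cut potential on $n$ edges by a pairwise random field with $n+1$ hidden units in two layers. We determine the cost of removing the second layer when the edges are undirected and disjoint, their weights are at least 1, and the truncation threshold is an integer $1\le T=o(n)$. For $\alpha,\beta\ge0$, an exact representation with one layer of at most $2^{\alpha n+o(n)}$ binary hidden units and total coupling weight at most $2^{\beta n+o(n)}$ exists if and only if $\alpha+\beta\ge1$. With bounded couplings, $2^{n/2+o(n)}$ hidden units are necessary and sufficient. For unit edge weights and every $T\le n/2$, we find the smallest product of size and weight up to polynomial factors. Finally, for $T=1$, allowing an error of $2^{-\epsilon n}$ changes the optimal number of bounded units to $2^{\min\{\epsilon,1/2\}n+o(n)}$.

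## 1. Introduction

Higher-order potentials let a segmentation model express preferences about a whole object boundary, while many inference algorithms need a pairwise energy. The usual bridge is to add hidden binary variables and minimize over them. Many reductions place these variables in a single layer, so that each one interacts only with pixels [2, 5].

Jegelka & Bilmes [6] introduced *cooperative cut* potentials, which discount boundaries made of similar edges. Kohli, Osokin & Jegelka [8] made the truncated form of these potentials pairwise with two hidden layers: one unit per edge, and a switch connected to all of these units. They view this as an indication of the power of deep models, but do not show that the second layer is needed.

Several lower bounds for one hidden layer are known. Anthony et al. [2] give an exponential bound for non-explicit functions and a square-root bound for parity. Martens et al. [9] prove an exponential bound for restricted Boltzmann machines representing inner product, provided the weights are not too large. The separations in [10] rest on weight restrictions or complexity assumptions. Tomar [11] recently proved exponential bounds for linear combinations of threshold gates with arbitrary weights. These results do not cover the basic potential of [8], which charges once if any edge of a group is cut. On disjoint edges that potential tests whether two strings differ. It is a sum of two threshold gates, and it is easy to approximate to constant error with small weights.

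In this work, we show that its difficulty is a trade-off between the number $m$ of hidden units and their total coupling weight $W$. For a group of $n$ disjoint undirected edges we obtain the following results. (i) The product $mW$ is bounded below by the Fourier spectrum of the cost, for arbitrary real couplings. (ii) For edge weights at least 1 and integer thresholds $1\le T=o(n)$, the optimal curve is $mW=2^{n+o(n)}$ over the whole range $2^{o(n)}\le m\le2^n$. Its midpoint gives the optimal size $2^{n/2+o(n)}$ for bounded couplings. (iii) For unit edge weights and all $T\le n/2$, the smallest product is $2^n\binom nT^{1/2}$ up to polynomial factors. (iv) For $T=1$ and bounded couplings, we determine the exponent of the size at every exponentially small error. To our knowledge, matching bounds of this kind were not previously known, even for string equality.

## 2. Hidden Layers for Coupled Edges

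Let $\mathcal E_g$ be a group of $n$ edges on $d\le2n$ pixels with labels $\mathbf x\in\{0,1\}^d$. The truncated cooperative cut potential is

$$\Psi(\mathbf x)=\min\Big\{\sum\nolimits_{ij\in\mathcal E_g}\theta_{ij}|x_i-x_j|,\ T\Big\}.\tag{1}$$

Theorem 1 of [8] writes it as

$$T+\min_{h,\mathbf z}\Big\{\sum\nolimits_{ij}\theta_{ij}\big((x_i+x_j-2z_{ij})h-2(x_i+x_j)z_{ij}+4z_{ij}\big)-Th\Big\}.\tag{2}$$

For unit edge weights, every coupling in (2) equals $1$ or $-2$. The products $z_{ij}h$ make the model deep.

### 2.1. Shallow Fields, Size and Weight

A *shallow field* has no products of hidden variables. It computes

$$f(\mathbf x)=q(\mathbf x)+\min_{\mathbf h\in\{0,1\}^m}\sum_{j=1}^m h_j\ell_j(\mathbf x)=q(\mathbf x)+\sum_{j=1}^m\min\{0,\ell_j(\mathbf x)\},\tag{3}$$

where $q$ is any quadratic polynomial and the $\ell_j$ are real affine functions. These are the $y$-linear quadratizations of [2].

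The *couplings* of unit $j$ are the coefficients of the pixels in $\ell_j$, and $w_j$ is the sum of their absolute values. The field has *size* $m$ and *weight* $W=\sum_jw_j$. We do not charge for $q$ or for the biases. Fixing or identifying pixels preserves the form (3) and increases neither $m$ nor $W$.

A field is *bounded* if all its couplings lie in $[-2,2]$. A bounded field has $W\le4nm$. Conversely, splitting unit $j$ into $\lceil w_j\rceil$ equal parts turns any shallow field into a bounded one of size at most $m+W$.

**Disjoint edges.** Until Section 4.1, the group consists of $n\ge3$ disjoint edges with endpoint labels $x_i,y_i$, and $T$ is a positive integer. With the cut pattern $\mathbf u=\mathbf x\oplus\mathbf y$,

$$\Psi(\mathbf x,\mathbf y)=T-G_T(\mathbf u),\qquad G_T(\mathbf u)=\Big(T-\sum\nolimits_i\theta_iu_i\Big)_+,\qquad\theta_i\ge1.\tag{4}$$

Thus $0\le G_T\le T=G_T(\mathbf 0)$, and $G_T$ vanishes on patterns with $T$ or more ones.

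For $S\subseteq\{1,\dots,n\}$ let $\chi_S(\mathbf u)=(-1)^{\sum_{i\in S}u_i}$. Every function $G$ of $\mathbf u$ has the Fourier expansion $G=\sum_S\widehat G(S)\chi_S$, where $\widehat G(S)=2^{-n}\sum_{\mathbf u}G(\mathbf u)\chi_S(\mathbf u)$.

## 3. Spectral Lower Bounds for Edge Coupling Potentials

We view a function of $(\mathbf x,\mathbf y)$ as an $N\times N$ matrix, with $N=2^n$. A hidden unit with real couplings can have full rank, however small its couplings are. However, its singular values decay quickly. We use this through a low-rank approximation by step functions, an idea related to Alon and Pudlák's rank argument for equilateral sets in $\ell_1$ [1].

**Theorem 1.** *Suppose that $|\widehat G(S)|\ge\tau>0$ for $D\ge1$ sets $S$ with $|S|\ge2$. If a shallow field differs from $G(\mathbf x\oplus\mathbf y)$ by at most $\tau\sqrt D/4$ at every labeling, then*

$$mW\ \ge\ \Big(\sum\nolimits_j\sqrt{w_j}\Big)^2\ \ge\ \frac{\tau D^2}{8}.$$

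*Proof.* The first inequality is Cauchy–Schwarz. For the second, absorb units of weight zero into $q$. Let $\|\cdot\|_*$ denote the sum of the singular values.

Consider one unit of weight $w$. Write $\ell=b(\mathbf y)-a(\mathbf x)$ with $0\le a\le w$. Then

$$\min\{0,\ell\}=-(-b(\mathbf y))_+-\langle\phi_{\mathbf x},\psi_{\mathbf y}\rangle,$$

where $\phi_{\mathbf x}(t)=1_{[t<a(\mathbf x)]}$ and $\psi_{\mathbf y}(t)=1_{[t>b(\mathbf y)]}$ are vectors in $L^2[0,w]$.

For an integer $k\ge1$, let $P$ project orthogonally onto the functions that are constant on each of $k$ equal subintervals. For $k=0$, let $P=0$. Put $Q=I-P$, so that

$$\langle\phi_{\mathbf x},\psi_{\mathbf y}\rangle=\langle P\phi_{\mathbf x},P\psi_{\mathbf y}\rangle+\langle Q\phi_{\mathbf x},Q\psi_{\mathbf y}\rangle.\tag{5}$$

The first matrix on the right has rank at most $k$.

Each indicator is constant on all but at most one subinterval. Hence $\|Q\phi_{\mathbf x}\|^2$ and $\|Q\psi_{\mathbf y}\|^2$ are at most $w/(4k)$ for $k\ge1$, and at most $w$ for $k=0$. In both cases they are at most $w/(k+1)$. Since $\|XY\|_*\le\|X\|_F\|Y\|_F$, the second matrix in (5) has nuclear norm at most $Nw/(k+1)$.

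Let $\Gamma=\sum_j\sqrt{w_j}$, and use $k_j=\lfloor D\sqrt{w_j}/(2\Gamma)\rfloor$ for unit $j$. Summing over the units gives

$$G(\mathbf x\oplus\mathbf y)=q(\mathbf x,\mathbf y)+p(\mathbf y)+M_1+M_2+M_3$$

for some function $p$. Here $\operatorname{rank}M_1\le D/2$ and $\|M_2\|_*\le2N\Gamma^2/D$. The error matrix $M_3$ has Frobenius norm at most $N\tau\sqrt D/4$.

Let $U$ have the $D$ orthonormal columns $\chi_S/\sqrt N$, and apply $M\mapsto U^\top MU$ to this equation. The map annihilates $p$ and every monomial of $q$, since each has degree at most one in $\mathbf x$ or in $\mathbf y$. It increases neither the rank nor the two norms. In particular,

$$\|U^\top M_3U\|_*\le\sqrt D\,\|M_3\|_F\le N\tau D/4.$$

The left side becomes a diagonal matrix with entries $N\widehat G(S)$. All its singular values are at least $N\tau$, so its nuclear distance from any matrix of rank at most $D/2$ is at least $N\tau D/2$. Therefore

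$$\frac{N\tau D}{2}\le\frac{2N\Gamma^2}{D}+\frac{N\tau D}{4}.\qquad\square$$

**Corollary 1.** *Every shallow field equal to the potential (4) satisfies*

*(a) $mW\ge2^{n-o(n)}$ if $T=o(n)$;*

*(b) $mW\ge n^{-O(1)}\,2^n\binom nT^{1/2}$ if all $\theta_i=1$ and $T\le n/2$.*

*Proof.* Put $c_S=2^n\widehat{G_T}(S)$. For nonempty $S$, the Fourier coefficient of $T-G_T$ is $-2^{-n}c_S$.

(a) The support of $G_T$ has size $V=2^{o(n)}$, and $c_S\le TV$. The average of $c_S$ over all $S$ is $G_T(\mathbf 0)=T$. Thus $c_S\ge T/2$ for at least a fraction $1/(2V)$ of the sets. Apply Theorem 1 with $\tau=2^{-n-1}$ and $D\ge2^n/(2V)-n-1$.

(b) If $n$ is even, fix $x_n=y_n=0$. This leaves $n'=2k+3$ edges for some $k\ge0$, and we compute $c_S$ on these. The number $(T-i)_+$ is the coefficient of $\xi^{T-1}$ in $\xi^i/(1-\xi)^2$. Hence $c_S$ is the coefficient of $\xi^{T-1}$ in

$$(1-\xi)^{|S|-2}(1+\xi)^{n'-|S|}.$$

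For $|S|=k+2$ this polynomial is $(1-\xi^2)^k(1+\xi)$. So $|c_S|=\binom kt$ with $t=\lfloor(T-1)/2\rfloor\le k$. Vandermonde's identity and log-concavity give

$$\binom kt^2\ge\frac1{k+1}\binom{2k}{2t}\ge n^{-O(1)}\binom nT,$$

where the last step uses $n-2k\in\{3,4\}$ and $T-2t\in\{1,2\}$. Apply Theorem 1 with $\tau=2^{-n'}\binom kt$ and $D=\binom{n'}{k+2}=\Omega(2^n/\sqrt n)$. $\square$

**Other concave functions.** A breakpoint is not needed. Take $G(\mathbf u)=\sqrt{\sum_iu_i}$ and use

$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-vt})\,v^{-3/2}\,dv.$$

For nonempty $S$ this gives

$$-2^n\widehat G(S)=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-v})^{|S|}(1+e^{-v})^{n-|S|}v^{-3/2}\,dv\ \ge\ \frac1{2\sqrt{\pi\ln2n}},$$

by keeping only $v\ge\ln 2n$. An exact shallow field for the square-root potential therefore has $mW=\Omega(2^n/\sqrt{\log n})$.

## 4. Optimal Shallow Fields

Our building block tests an integer equation $\ell=0$. If hidden units could also be subtracted, three would suffice, because every integer $\ell$ satisfies

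$$1_{[\ell=0]}=\tfrac12|\ell+1|+\tfrac12|\ell-1|-|\ell|.\tag{6}$$

In (3), however, every unit is concave. A standard remedy adds a quadratic together with one unit for each value of $\ell$ [2]; see [3] for simulations with polynomially bounded parameters. Our equations have exponentially large coefficients, so we need a remedy that nearly preserves both size and weight.

Write $\|\mu\|=\max_{\mathbf x}|\mu(\mathbf x)|$. A *convex sum* is an expression $c+\sum_{j=1}^m|\mu_j|$ with affine $\mu_j$. Its size is $m$ and its *mass* is $|c|+\sum_j\|\mu_j\|$. Since $-|\mu|=\min\{0,2\mu\}-\mu$, a convex sum for $-f$ gives a shallow field for $f$. That field has the same size, and its weight is at most four times the mass.

In the next two lemmas there are $d\ge2$ binary variables, and all implied constants are absolute.

**Lemma 1.** *Let $\delta$ be affine with integer coefficients, and let $K\ge\max\{1,\|\delta\|\}$ be an integer. Then $-|\delta|$ is a convex sum of size $O(d^2K^2)$ and mass $O(d^2K)$.*

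*Proof.* An affine function $\lambda$ equals $\big|\lambda+\|\lambda\|\big|-\|\lambda\|$. Also,

$$|x_i-x_j|=x_i+x_j-2x_ix_j,\qquad|x_i+x_j-1|=1-x_i-x_j+2x_ix_j.$$

So every quadratic is a convex sum of size $O(d^2)$, with mass at most a constant times the sum of its absolute coefficients.

On the cyclic group $\mathbb Z_{2K}$, the function $K-|t|$, $|t|\le K$, is the autocorrelation of an interval of length $K$. Its Fourier coefficients are therefore nonnegative, and

$$K-|\delta|=\sum_{k=0}^{2K-1}c_k\cos(\pi k\delta/K),\qquad c_k\ge0,\quad\sum\nolimits_kc_k=K.\tag{7}$$

Fix $k$, and reduce each coefficient of $\pi k\delta/K$ modulo $2\pi$ into $[-\pi,\pi]$. The resulting affine function $\mu$ has the same cosine on the cube. Its values lie among the $O(dK)$ multiples of $\pi/K$ in $[-\pi(d+1),\pi(d+1)]$.

The function $\varphi(t)=\cos t+t^2/2$ satisfies $0\le\varphi''\le2$. Linear interpolation at these multiples $v$ gives

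$$\varphi(\mu)=\lambda+\sum\nolimits_va_v|\mu-v|,\qquad a_v\ge0,\quad\sum\nolimits_va_v=O(d),$$

with $\lambda$ affine. Both $\varphi(\mu)$ and $\sum_va_v\|\mu-v\|$ are $O(d^2)$, and hence so is $\|\lambda\|$. Adding the quadratic $-\mu^2/2$ expresses $\cos\mu$ as a convex sum of size $O(dK+d^2)$ and mass $O(d^2)$. Substitute this in (7). $\square$

Lemma 1 has the right mass but is too large when $K$ is exponential. We therefore apply it to one digit at a time. Digit decompositions of linear forms are standard for threshold circuits [4]; here we must also control the signs and the mass.

**Lemma 2.** *Let $\ell$ be affine with integer coefficients, including the constant term, of absolute value at most $R\ge1$. For every integer $L\ge1$, both $1_{[\ell=0]}$ and $-1_{[\ell=0]}$ have shallow fields with*

$$m\le L\,R^{2/L}d^{O(1)},\qquad W\le R\,d^{O(L)}.$$

*Proof.* Let $B=\lfloor R^{1/L}\rfloor+1$, so that $2\le B\le2R^{1/L}$ and $B^L>R$. Obtain $s_k$ from $\ell$ by dividing every coefficient by $B^k$ and rounding toward zero. Then $s_0=\ell$, $s_L=0$, and

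$$s_k=Bs_{k+1}+\delta_k,\qquad\|\delta_k\|\le(d+1)B,\qquad\|s_k\|\le(d+1)B^{L-k}.$$

Put $H=2(d+1)$. A *level-$k$ remainder* is a signed sum $\sum_{t=-H}^Ha_t|s_k-t|$. Its *magnitude* is $\sum_t|a_t|$.

We claim that for $k<L$ and $|t|\le H$, each of $\pm|s_k-t|$ is the sum of

- a convex sum of size $B^2d^{O(1)}$ and mass $B^{L-k}d^{O(1)}$, and
- a level-$(k+1)$ remainder of magnitude $Bd^{O(1)}$.

The plus sign needs no work. For the minus sign, write $s=s_{k+1}$ and $\delta=\delta_k-t$. Then $s_k-t=Bs+\delta$ and $\|\delta\|\le HB$. We have

$$-|Bs+\delta|=|Bs-\delta|-2B|s|+\sum_{|v|<H}1_{[s=v]}\,\phi_v,\tag{8}$$

where $v$ ranges over integers and $\phi_v=2B|v|-|\delta+Bv|-|\delta-Bv|$. For $|s|<H$, Equation (8) follows by substitution. For $|s|\ge H$, it follows from $|Bs+\delta|+|Bs-\delta|=2B|s|$.

By Lemma 1 with $K=2HB$, each $\phi_v$ is a convex sum $c+\sum_j|\mu_j|$ of size $B^2d^{O(1)}$ and mass $Bd^{O(1)}$. We multiply its terms by $1_{[s=v]}$. By (6), the constant becomes a level-$(k+1)$ remainder of magnitude $2|c|$. For a term $|\mu|$ with $M=\|\mu\|$, integrality of $s-v$ gives

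$$1_{[s=v]}|\mu|=\tfrac12|M(s-v)+\mu|+\tfrac12|M(s-v)-\mu|-M|s-v|.$$

The first two terms form a convex sum of mass $O(dMB^{L-k-1})$. The last is a remainder of magnitude $M$. In (8), the term $|Bs-\delta|$ has mass $O(dB^{L-k})$, and $-2B|s|$ is a remainder of magnitude $2B$. Summing these contributions proves the claim.

By (6), $\pm1_{[\ell=0]}$ is a level-0 remainder of magnitude 2. Apply the claim level by level, collecting equal terms after each level. Every remainder then has at most $2H+1$ terms, and the magnitude at level $k$ is at most $2B^kd^{O(k)}$. At level $L$ the remainder is a constant, of absolute value at most $H$ times its magnitude. We obtain a convex sum of size $LB^2d^{O(1)}$ and mass $B^Ld^{O(L)}\le R\,d^{O(L)}$. $\square$

We now test equality on some edges and use a Fourier expansion on the others. The number of expanded edges determines the position on the trade-off curve.

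**Lemma 3.** *Let $T\le n/2$, let $a$ be an integer with $T\le a\le n$, and put $\rho=\binom nT/\binom aT$. The potential (4) has a shallow field with*

$$m\le\rho\,2^{a+o(n)},\qquad W\le\Big(\rho\binom nT\Big)^{1/2}2^{n-a+o(n)}.$$

*For $a=n$, the factors $2^{o(n)}$ can be replaced by $n^{O(1)}$.*

*Proof.* Let $A$ be a set of $a$ edges, and let $i_1,\dots,i_{n-a}$ be the other edges. The integer $s_A=\sum_k2^{k-1}(x_{i_k}-y_{i_k})$ vanishes exactly when no edge outside $A$ is cut. For $S\subseteq A$,

$$\chi_S(\mathbf u)\,1_{[s_A=0]}=\sum_{t=0}^{2n}(-1)^t\,1_{[(2n+1)s_A+\sum_{i\in S}(x_i+y_i)=t]},\tag{9}$$

because each equation on the right forces $s_A=0$.

Apply Lemma 2 with $R=(2n+1)2^{n-a}$ and $L=\lceil\sqrt n\rceil$. The function (9) and its negative then have shallow fields of size $2^{o(n)}$ and weight $2^{n-a+o(n)}$. For $a=n$, taking $L=1$ makes both bounds polynomial.

Choose $J=\lceil\rho n\rceil$ sets of size $a$ independently and uniformly. A fixed set of $T$ edges lies in none of them with probability $(1-1/\rho)^J\le e^{-n}$. By a union bound, some choice covers all sets of $T$ edges. Assign each pattern in the support of $G_T$ to one chosen set that contains all its cut edges. This gives

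$$G_T(\mathbf u)=\sum\nolimits_A G^A(\mathbf u_A)\,1_{[s_A=0]},\qquad\sum\nolimits_A\|G^A\|_2^2=\|G_T\|_2^2\le T^3\binom nT,$$

where $\|\cdot\|_2$ is the Euclidean norm of the table of values.

Expand each $G^A$ in its $2^a$ characters. By Parseval and Cauchy–Schwarz, the absolute coefficients sum to at most $\|G^A\|_2$. Hence $G_T$ is a combination of at most $J2^a$ functions (9), whose absolute coefficients sum to at most $\sqrt J\,\|G_T\|_2$. Adding the corresponding scaled fields proves the lemma. $\square$

**Theorem 2.** *Consider the potential (4) on $n$ disjoint edges, with weights $\theta_i\ge1$ and integer threshold $1\le T=o(n)$.*

*(a) For fixed $\alpha,\beta\ge0$, it has exact shallow fields with $m\le2^{\alpha n+o(n)}$ and $W\le2^{\beta n+o(n)}$ if and only if $\alpha+\beta\ge1$.*

*(b) Its smallest exact bounded shallow field has size $2^{n/2+o(n)}$.*

*Proof.* Necessity in (a) is Corollary 1(a). For sufficiency, use Lemma 3 with $a=\max\{T,\lfloor\min\{\alpha,1\}n\rfloor\}$, and note that $\rho\le\binom nT=2^{o(n)}$.

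In (b), the lower bound follows from $4nm^2\ge mW$. For the upper bound, take $\alpha=\beta=1/2$ and split the units as in Section 2.1. $\square$

**Theorem 3.** *Consider the potential (4) with all $\theta_i=1$.*

*(a) For $1\le T\le n/2$, the infimum of $mW$ over exact shallow fields is $2^n\binom nT^{1/2}$, up to factors polynomial in $n$.*

*(b) For $1\le T\le n/4$, the size $m^*$ of the smallest exact bounded shallow field satisfies*

$$n^{-O(1)}\ \le\ \frac{m^*}{2^{n/2}\binom nT^{1/4}}\ \le\ 3^T2^{o(n)}.$$

*Proof.* The lower bounds follow from Corollary 1(b), using $W\le4nm$ in (b). For the upper bound in (a), take $a=n$ in Lemma 3.

For (b), take $a=\lceil n/2+\frac14\log_2\binom nT\rceil$. Then $\rho\le\big(\frac{n-T}{n/2-T}\big)^T\le3^T$. Both $m$ and $W$ are at most $3^T2^{n/2+o(n)}\binom nT^{1/4}$, and we split the units. $\square$

**Arbitrary costs.** If we measure a field by $\sum_j\sqrt{w_j}$, the Fourier expansion is nearly optimal for every cost on disjoint edges. This includes all edge weights and all concave coupling functions.

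**Corollary 2.** *For every $G:\{0,1\}^n\to\mathbb R$, the infimum of $\sum_j\sqrt{w_j}$ over shallow fields equal to $G(\mathbf x\oplus\mathbf y)$ is $\sum_{|S|\ge2}|\widehat G(S)|^{1/2}$, up to factors polynomial in $n$.*

*Proof.* By Theorem 1, the $D$-th largest of the numbers $|\widehat G(S)|^{1/2}$ with $|S|\ge2$ is at most $(\sqrt8/D)\sum_j\sqrt{w_j}$. Summing over $D\le2^n$ gives the lower bound.

For the upper bound, put the characters with $|S|\le1$ into $q$. By (9) with $a=n$, each remaining term $\widehat G(S)\chi_S$ has a field of size $n^{O(1)}$ and weight $n^{O(1)}|\widehat G(S)|$. $\square$

### 4.1. Approximate representations

We now allow an additive error $\eta$ at every labeling, and let the edges form an arbitrary graph. We take $T=1$ and unit edge weights, so that (1) indicates whether any edge is cut.

**Theorem 4.** *Let the group have $n$ edges forming $r\ge2$ connected components. Let $T=1$, all $\theta_{ij}=1$, and $0<\eta\le1/16$.*

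*(a) Every shallow field with error at most $\eta$ has $mW\ge2^{-14}\min\{2^r,\eta^{-2}\}$. If it is bounded, then $m\ge2^{-8}n^{-1/2}\min\{2^{r/2},\eta^{-1}\}$.*

*(b) For every fixed $\gamma\in(0,1)$, there is a bounded shallow field with error at most $\eta$ and size $n^{O(1/\gamma)}\eta^{-1-\gamma}$.*

*In particular, for disjoint edges and $\eta=2^{-\epsilon n}$ with fixed $\epsilon>0$, the smallest bounded shallow field has size $2^{\min\{\epsilon,1/2\}n+o(n)}$.*

*Proof.* (a) Let $k\le r$ be the largest integer with $2^k\le1/(64\eta^2)$. Then $k\ge2$ and $2^k\ge2^{-7}\min\{2^r,\eta^{-2}\}$.

In each of $k$ components, call one pixel $x_i$ and identify all the others with a variable $y_i$. Fix the remaining pixels to zero. The potential becomes $1_{[\mathbf x\ne\mathbf y]}$ on $k$ pairs.

All its Fourier coefficients with $S\ne\emptyset$ equal $-2^{-k}$, and at least $D=2^{k-2}$ sets have $|S|\ge2$. With $\tau=2^{-k}$ we have $\tau\sqrt D/4=2^{-k/2}/8\ge\eta$. Theorem 1 gives $mW\ge2^{k-7}$. The bounded case follows from $W\le4nm$.

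(b) We use fingerprinting by primes [7]. Number the edges $i_ej_e$ and put $s=\sum_{e=1}^n2^{e-1}(x_{i_e}-x_{j_e})$. Then $|s|<2^n$, and $s=0$ exactly when no edge is cut. A nonzero $s$ has fewer than $n$ distinct prime divisors. Summing over the first $J=\lceil n/\eta\rceil$ primes, the function

$$1-\frac1J\sum\nolimits_p1_{[p\,\mid\,s]}$$

therefore has error at most $\eta$.

Reduce the coefficients of $s$ modulo $p$ into $\{0,\dots,p-1\}$ to obtain $s_p$. Then $1_{[p\mid s]}=\sum_{t=0}^d1_{[s_p=tp]}$. By Chebyshev's bound on the $J$-th prime, these equations have coefficients at most $R=O(dJ\log J)$. Lemma 2 gives a field with

$$m\le JLR^{2/L}d^{O(1)},\qquad W\le R\,d^{O(L)},$$

where the factor $1/J$ cancels the number of primes in the weight. Take $L=\lceil4/\gamma\rceil$ and split the units.

For disjoint edges we have $r=n$. The last assertion follows from (a), from (b) with arbitrarily small $\gamma$, and from Theorem 2(b). $\square$

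## 5. Conclusions and Discussion

We have measured how much the connections between hidden units contribute to the model of [8].

**Implications for deep fields.** On disjoint unit-weight edges with $T=o(n)$, the deep field (2) uses $n+1$ hidden units with couplings in $[-2,2]$. A single layer with the same bound needs $2^{n/2+o(n)}$, even when arbitrary pixel-to-pixel terms are free. For $T=1$, the size grows like $1/\eta$, up to subexponential factors, until the error reaches $2^{-n/2}$. At that size an exact representation becomes available.

**Asymmetric potentials.** The directed potentials of [8] use $(x_i-x_j)_+$ in place of $|x_i-x_j|$. Identifying pixels turns $2n$ disjoint directed edges of unit weight into $n$ undirected ones, so the lower bounds transfer with $n$ halved. The constructions do not. For $T=1$, the directed potential is the Boolean inner product after complementing one side. Each unit in (3) is a linear combination of $d+1$ threshold gates, and each monomial of $q$ is such a gate. The exponential lower bound of [11] for this function therefore applies regardless of the weights.

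**Limitations.** Our bounds concern representation by binary hidden units that are minimized out. They do not bound the running time of MAP inference. For $T=\Theta(n)$ we have determined the smallest product $mW$ but not the whole curve, and Theorem 3(b) leaves a gap of $3^T$. For approximate fields with large couplings and far fewer than $1/\eta$ units, we do not know whether Theorem 4(a) is tight.
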